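\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}

\title{Dimensionality Reduction for Every Family of Dynamic Weights:\\ A Characterization by Positive Semidefinite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
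\maketitle

\begin{abstract}
A weight vector $w\in\R^d_+$ defines the weighted Euclidean norm $\norm{x}_w=(\sum_i w_i^2x_i^2)^{1/2}$. In dimensionality reduction with dynamic weights, $x$ is compressed by a random linear map when only a family $W$ of possible weights is known, and $\norm{x}_w$ must be estimated once $w\in W$ is revealed. We determine the optimal dimension for \emph{every} family $W$, up to a factor $O(\log^3 d)$ and with no restriction on the estimator. We also show that every such reduction yields a Euclidean embedding. As a result, $W$ can be reduced to polylogarithmic dimension if and only if its matrix of squared weights has a probabilistic approximation, within a polylogarithmic factor, of polylogarithmic positive semidefinite rank. It follows that any coarse estimator can be upgraded to a $(1\pm\epsilon)$-estimator, even on whole subspaces. Finally, we prove that linearity can be exponentially expensive. For an explicit family, all weighted norms of $x$ are determined by $O(\log^2 d)$ quadratic measurements, while every linear reduction needs $d^{1/10-o(1)}$ dimensions.
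\end{abstract}

\section{Introduction}

The weighted Euclidean distance between $x,y\in\R^d$ is $\norm{x-y}_w=\norm{w\odot(x-y)}_2$, where $w\in\R_+^d$ gives the importance of each coordinate and $\odot$ is the entrywise product. If $w$ is known in advance, the Johnson--Lindenstrauss (JL) lemma \cite{JL} applies to the vectors $w\odot x$. In similarity search, recommendation and regression, however, the weights may depend on the user or on the query, and they arrive after the data have been compressed.

Moretti, Pellizzoni and Silvestri \cite{MPS} formalized this setting as dimensionality reduction with \emph{dynamic weights}. They ask for a linear map $x\mapsto Ax$, drawn without seeing $w$, and for an estimator $\rho(Ax,w)$ of $\norm{x}_w^2$. Linearity is what turns norm estimates into distance estimates, and for this reason they set aside the easy solution of compressing $x\odot x$. Their complex-valued map has relative error $\epsilon$ with constant probability in dimension $O(\Delta^2/\epsilon^2)$, where $\Delta$ bounds $\norm{x}_2^2\norm{w}_4^2/\norm{x}_w^2$. For every nonzero $w$ there is an $x$ for which this ratio is at least $\sqrt d$, so the bound saves dimensions only on restricted inputs. Their second map has dimension $O(\sqrt d/\epsilon)$ when both $x$ and $w$ are near-uniform.

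Some restriction is unavoidable, because the weights $e_1,\dots,e_d$ ask for every coordinate of $x$. If we want a guarantee for all inputs, as in the JL lemma, the restriction has to be on the set $W$ of weights that may occur. This leads to the question studied here.
\begin{quote}
\emph{Which families of weights allow dimensionality reduction, and to what dimension?}
\end{quote}
A natural guess is that the answer is the number of degrees of freedom in the squared weights, since that many linear measurements of $x\odot x$ determine all the norms. We answer the question for every family, and we find that this guess fails exponentially in both directions.

\subsection{Our results}

Throughout, $d\ge2$, and $W\subseteq\R_+^d$ is a finite or infinite set containing a nonzero vector. A \emph{reduction} of dimension $k$ consists of a random matrix $A\in\R^{k\times d}$ and an arbitrary estimator $\rho$, which has access to all the random choices. For $D\ge1$, it is \emph{$D$-approximate} for $W$ if
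\begin{equation}\label{eq:model}
\Pr\big[\norm{x}_w^2\le\rho(Ax,w)\le D\norm{x}_w^2\big]\ge0.9
\qquad\text{for all }x\in\R^d,\ w\in W.
\end{equation}
Let $k(W)$ be the least dimension of a $2$-approximate reduction. A map into $\mathbb C^k$ counts as a map into $\R^{2k}$.

Our first result expresses $k(W)$ through a geometric parameter, which involves neither inputs nor estimators. Associate with $w$ the box $\prod_j[-w_j,w_j]$. We look for a low-dimensional subspace that meets every facet of every such box, in an averaged sense.

\begin{definition}\label{def:iso}
Let $\sigma\ge1$. A random matrix $A\in\R^{k\times d}$ is \emph{$(k,\sigma)$-isolating} for $W$ if, for all $w\in W$ and $i\in[d]$, there is a random vector $v$ in the row space of $A$ such that
\[
\E[v_i]=w_i\qquad\text{and}\qquad \E[v_j^2]\le\sigma w_j^2\quad\text{for all }j\in[d].
\]
The \emph{isolation rank} $\mu(W)$ is the infimum of $k\sigma$ over all such matrices.
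\end{definition}

\begin{theorem}\label{thm:main}
For every family $W$ the following hold.
\begin{enumerate}
\item[(i)] Every $D$-approximate reduction for $W$ has dimension at least $\mu(W)/(200D)$.
\item[(ii)] For all $\epsilon,\delta\in(0,1/2)$ there is a reduction of dimension $O(\mu(W)\,\epsilon^{-2}\log^3 d\,\log(1/\delta))$ such that, for all $x\in\R^d$ and $w\in W$, with probability at least $1-\delta$,
\[
\big|\rho(Ax,w)-\norm{x}_w^2\big|\le\epsilon\norm{x}_w^2 .
\]
\end{enumerate}
In particular, $\mu(W)/400\le k(W)\le O(\mu(W)\log^3d)$.
\end{theorem}

The bounds do not depend on the size of $W$ or on the range of the weights. Our second result connects them to a classical quantity. Recall that the \emph{positive semidefinite (PSD) rank} of a nonnegative matrix $M$ is the least $r$ such that $M_{a,b}=\tr(P_aQ_b)$ for some $r\times r$ PSD matrices $P_a,Q_b$ \cite{FMPTW,GPT}. We use a probabilistic, approximate version of it for the matrix $(w_j^2)_{w\in W,\,j\in[d]}$.

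\begin{definition}\label{def:psd}
Let $\kappa\ge1$. An \emph{$(r,\kappa)$-factorization} of $W$ consists of jointly distributed random $r\times r$ PSD matrices $(P_w)_{w\in W}$ and $(Q_j)_{j\in[d]}$ such that, for all $w$ and $j$,
\[
\Pr\big[\tr(P_wQ_j)\ge w_j^2\big]\ge\tfrac12
\qquad\text{and}\qquad
\E\big[\tr(P_wQ_j)\big]\le\kappa w_j^2 .
\]
We write $\psi(W)$ for the infimum of $r\kappa$ over all such factorizations.
\end{definition}

\begin{theorem}\label{thm:psd}
Let $(A,\rho)$ be a $D$-approximate reduction of dimension $k$ for $W$, and let $A'$ be $A$ with its columns multiplied by independent random signs. For every $w\in W$ there is a $k\times k$ matrix $B_w$, depending on $A$, such that for all $x\in\R^d$
\begin{equation}\label{eq:embed}
\Pr\big[\norm{B_wA'x}_2^2\ge\norm{x}_w^2\big]\ge\tfrac12
\qquad\text{and}\qquad
\E\norm{B_wA'x}_2^2\le200\,kD\,\norm{x}_w^2 .
\end{equation}
In particular, $W$ has a $(k,200kD)$-factorization. Moreover, every family $W$ satisfies
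\begin{equation}\label{eq:equiv}
\tfrac1{20}\sqrt{\psi(W)}\ \le\ k(W)\ \le\ O(\psi(W)\log^3d).
\end{equation}
\end{theorem}

Thus $k(W)$ is polylogarithmic exactly when $\psi(W)$ is. Up to logarithmic factors, each inequality in \eqref{eq:equiv} is attained by some family (Section~\ref{sec:disc}).

The characterization has consequences that are not visible from \eqref{eq:model}. Any $D$-approximate reduction can be made $(1\pm\epsilon)$-accurate, at a cost that is linear in $D$. It can also be made accurate on a whole subspace, which gives the application to weighted least squares proposed in \cite{MPS} (Corollary~\ref{cor:subspace}). Reducible families are closed under entrywise products. They also include the distance functions of any metric on the coordinates, although these can have $d$ degrees of freedom (Proposition~\ref{prop:examples}).

Finally, we use Theorem~\ref{thm:psd} to show how much linearity can cost. Let $d=2^m$ with $m\ge3$, and index the coordinates by $z\in\{0,1\}^m$. Let $W^*_m$ consist of the vectors $w^{\theta,s}$ given by
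\begin{equation}\label{eq:hard}
(w^{\theta,s}_z)^2=(\theta\cdot z-s-1)(\theta\cdot z-s-2)+\frac1d,
\qquad \theta\in\{0,\dots,d-1\}^m,\quad s\in\{0,\dots,md\}.
\end{equation}
These weights are positive, and their ratios are polynomial in $d$.

\begin{theorem}\label{thm:sep}
There are $O(\log^2d)$ linear functions of $x\odot x$ that determine $\norm{x}_w$ exactly, for all $x$ and all $w\in W_m^*$. In contrast, every $D$-approximate reduction of dimension $k$ for $W^*_m$ satisfies $k^5D^4=\Omega(\sqrt d/\log^{24}d)$. In particular, $k\ge d^{1/10-o(1)}$ whenever $D=d^{o(1)}$.
\end{theorem}

The proof needs a PSD rank lower bound that survives when the entries are distorted by factors larger than the rank itself. We prove the following one.

\begin{theorem}\label{thm:rank}
Every $(r,\kappa)$-factorization of $W_m^*$ satisfies $r\kappa(r+\kappa)^3=\Omega(\sqrt d/m^{24})$.
\end{theorem}

\subsection{Related work}

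The problem comes from \cite{MPS}. Kaski, Mannila and Matakos \cite{KMM} give a multilinear JL transform that also covers weighted norms. Both papers construct particular maps, and neither characterizes the reducible families.

The closest characterization is that of Braverman, Krauthgamer and Yang \cite{BKY}, who study families of $0/1$ weights. They show that a combinatorial parameter, the heavy-hitter dimension, governs the space needed for subset-$\ell_0$ and subset-$\ell_1$ norms in insertion-only streams. They also show that this parameter fails once deletions are allowed: a family of constant heavy-hitter dimension can require linear space. For streams with deletions they give an additive approximation, based on a method related to precision sampling \cite{AKO}. Restricted to $0/1$ weights, Theorem~\ref{thm:main} identifies the parameter that governs linear sketches of subset-$\ell_2$ norms.

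For a single norm, Andoni, Krauthgamer and Razenshteyn \cite{AKR} proved that sketching is equivalent to embedding into $\ell_{1-\epsilon}$, and B{\l}asiok et al.\ \cite{BBCKY} characterized the streaming complexity of symmetric norms. Theorem~\ref{thm:psd} is in the spirit of \cite{AKR}, but it concerns a different obstruction. Each of our norms is already Euclidean, and the whole difficulty is that they must share one map. The result of \cite{AKR} covers nonlinear sketches, and ours does not.

Definition~\ref{def:iso} is a metric analogue of the minrank parameter of index coding \cite{BBJK}. Minrank has been used for sketching lower bounds, for example in \cite{PSW}. Definition~\ref{def:psd} is modeled on probabilistic metric embeddings \cite{Bartal}. Testing a linear sketch on Gaussian noise plus a signal is a standard method \cite{PW,ANPW}. The new steps are the duality and fixed-point arguments that turn this test into isolating vectors and a Euclidean embedding. The fixed point is an averaged form of Lewis's change of density \cite{Lewis} and of optimal designs \cite{KW}. Given isolating vectors, our estimator follows the analysis of CountSketch \cite{CCF} and the recursive form \cite{BO} of Indyk--Woodruff subsampling \cite{IW}.

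Lee, Raghavendra and Steurer \cite{LRS} proved the first superpolynomial PSD rank bounds for explicit polytopes. They used Grigoriev's knapsack polynomial \cite{Grigoriev}, and \eqref{eq:hard} is a version of that polynomial with large coefficients. Exponential PSD rank bounds have appeared recently \cite{OpenAI,KL,BI}. We did not see how to extract from these works a bound that tolerates entrywise distortion $\kappa\ge r$. That tolerance is the purpose of Theorem~\ref{thm:rank}, and we make no claim of priority for exact factorizations. Our proof is self-contained. Its use of smoothness is similar in spirit to Scheiderer's work on spectrahedral shadows \cite{Scheiderer}.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:rank} proves Theorem~\ref{thm:rank}. Section~\ref{sec:red}, whose first three parts can be read independently of Section~\ref{sec:rank} except for one final application, proves Theorems~\ref{thm:main}, \ref{thm:psd} and~\ref{thm:sep} and discusses their consequences. The proofs of those consequences are in the appendix.

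\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts}

We write $[d]=\{1,\dots,d\}$ and $w^2=w\odot w$. The Frobenius norm is $\norm{\cdot}_F$, and $\preceq$ is the PSD order. For $P\succeq0$ we have $\norm{P}_F\le\tr P$. For each $w$, an estimator is assumed to be measurable in the sketch and in the random choices. The inputs $x$ and $w$ are independent of those choices. Orthonormal bases of random subspaces are chosen measurably, for instance by the Gram--Schmidt process.

We use three elementary facts.
\begin{enumerate}
\item[(F1)] The total variation distance between $N(0,I)$ and $N(b,I)$ is at most $\norm{b}_2/\sqrt{2\pi}\le0.4\norm{b}_2$.
\item[(F2)] A nonzero trigonometric polynomial of degree at most $n$ has at most $2n$ zeros in a period.
\item[(F3)] By Lagrange interpolation at $s,s+1,s+2$, every smooth real function $q$ satisfies
\[
q(s+\tfrac32)\le-\tfrac18q(s)+\tfrac34q(s+1)+\tfrac38q(s+2)+\tfrac1{16}\sup|q'''| .
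\]
\end{enumerate}

\subsection{Normalized factorizations}

Rescaling a PSD factorization is a standard step (see, e.g., \cite{BDP}). A simple form suffices here.

\begin{lemma}\label{lem:norm}
Without changing any of the values $\tr(P_wQ_j)$, we may assume that every realization of an $(r,\kappa)$-factorization satisfies
\[
\frac1d\sum_j\tr Q_j\le r
\qquad\text{and}\qquad
\tr P_w=\frac1d\sum_j\tr(P_wQ_j)\quad\text{for all }w .
\]
\end{lemma}
\begin{proof}
Let $\Sigma=\frac1d\sum_jQ_j$, and let $\Sigma^{-1/2}$ be the pseudoinverse of $\Sigma^{1/2}$. Replace $Q_j$ by $\Sigma^{-1/2}Q_j\Sigma^{-1/2}$ and $P_w$ by $\Sigma^{1/2}P_w\Sigma^{1/2}$. The values are unchanged because the range of $\Sigma$ contains the range of each $Q_j$. The new matrices $Q_j$ average to a projection, and the new $P_w$ has trace $\tr(P_w\Sigma)$.
\end{proof}

For a normalized factorization, let $\bar Q_j=Q_j$ if $\tr Q_j\le20r$, and let $\bar Q_j=0$ otherwise. At most $d/20$ indices have $\bar Q_j\ne Q_j$.

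\section{A lower bound for approximate PSD factorizations}\label{sec:rank}

The idea is to average the matrices $\bar Q_z$ over the slices $\theta\cdot z=t$. For a random $\theta$, the result is close to a smooth matrix function of $t$, which is positive definite at the integers. Its determinant has few zeros, so it stays positive definite between most pairs of consecutive integers. But a smooth function that nearly vanishes at $s+1$ and $s+2$, and is sufficiently positive at $s$, must be negative at $s+3/2$.

\subsection{Smoothness of random slices}

In this section $\E_z$ is the average over $z\in\{0,1\}^m$, and $e(a)=\exp(2\pi\sqrt{-1}\,a)$. Let $T>2m$ be an integer, and put $R=mT$ and $K=m^2$. Let $\theta$ be uniform in $\{0,\dots,T-1\}^m$, so that $0\le\theta\cdot z\le R-3$. Define
\[
H(t)=\E_z\big[\bar Q_z\one\{\theta\cdot z=t\}\big],\qquad
\widehat H(a)=\E_z\big[\bar Q_z\,e(-a\,\theta\cdot z/R)\big],\qquad
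G(t)=\frac1R\sum_{|a|\le K}\widehat H(a)\,e(at/R).
\]
Here $a$ is an integer, $H$ is defined on $\{0,\dots,R-1\}$, and $G(t)$ is a real symmetric matrix for every real $t$.

\begin{lemma}\label{lem:smooth}
For any fixed PSD matrices $\bar Q_z$ of trace at most $20r$,
\[
\E_\theta\max_{t\in\{0,\dots,R-1\}}\norm{H(t)-G(t)}_F\le\frac{30r}{\sqrt d}.
\]
\end{lemma}
\begin{proof}
Let $K<|a|\le R/2$, and let $\phi=|\E\,e(a\theta_1/R)|$. Summing the geometric series gives
\[
\phi\le\frac1{T|\sin(\pi a/R)|}\le\frac{R}{2T|a|}\le\frac1{2m}.
\]
The entries of $\theta$ are independent, and $0\le\tr(\bar Q_z\bar Q_{z'})\le400r^2$. Hence
\[
\E_\theta\norm{\widehat H(a)}_F^2
\le400r^2\,\E_{z,z'}\,\phi^{\norm{z-z'}_1}
=400r^2\Big(\frac{1+\phi}2\Big)^m\le\frac{900r^2}{d}.
\]
By Fourier inversion, $H(t)-G(t)=\frac1R\sum_a\widehat H(a)e(at/R)$, where the sum is over the integers $a\in(-R/2,R/2]$ with $|a|>K$. The triangle inequality and Jensen's inequality give the claim.
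\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
Normalize the factorization by Lemma~\ref{lem:norm}, and set
\[
T=\lceil10^5m^7(r+\kappa)\rceil,\qquad\tau=600r/\sqrt d .
\]
If $T>d$, then $r+\kappa=\Omega(d/m^7)$ and the theorem holds. So assume $T\le d$.

\emph{Step 1: many good slices.} Draw the factorization, the vector $\theta$ and a uniform point $z_0\in\{0,1\}^m$ independently. Put $s=\theta\cdot z_0$, write $P_s$ for the matrix associated with $w^{\theta,s}$, and let $h(t)=\Pr_z[\theta\cdot z=t]$. Consider the following events:
\begin{enumerate}
\item[(a)] $\tr(P_sQ_{z_0})\ge2$;
\item[(b)] $\bar Q_{z_0}=Q_{z_0}$;
\item[(c)] $\tr P_s\le20\kappa R^2$;
\item[(d)] $\tr(P_sH(s+1))+\tr(P_sH(s+2))\le20\kappa/d$;
\item[(e)] $\norm{H(t)-G(t)}_F\le\tau$ for all $t\in\{0,\dots,R-1\}$;
\item[(f)] $\sum_th(t)^2\le40/T$.
\end{enumerate}
Event (a) has probability at least $1/2$, since $(w^{\theta,s}_{z_0})^2\ge2$. Each of the others fails with probability at most $1/20$, by Markov's inequality. For (b) and (c) we use Lemma~\ref{lem:norm} and the bound $(w_z^{\theta,s})^2\le R^2$. For (d) we use that the squared weights equal $1/d$ on the two slices. For (e) we use Lemma~\ref{lem:smooth}. For (f), note that two distinct points lie in the same slice with probability at most $1/T$, so $\E\sum_th(t)^2\le1/d+1/T\le2/T$.

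All six events therefore hold with probability at least $1/4$. Fix a realization of the factorization and a vector $\theta$ such that they hold for all $z_0$ in a set $Z$ of density at least $1/4$. Let
\[
h_Z(t)=\Pr_z[z\in Z,\ \theta\cdot z=t],\qquad\mathcal S=\{t:h_Z(t)\ge1/(8R)\}.
\]
Then $\sum_{t\in\mathcal S}h_Z(t)\ge1/8$. By the Cauchy--Schwarz inequality and (f), $|\mathcal S|\ge T/2560>2rK$.

\emph{Step 2: an interval of positive definiteness.} Let $F(t)=G(t)+2\tau I$. By (e),
\begin{equation}\label{eq:sandwich}
H(t)+\tau I\preceq F(t)\preceq H(t)+3\tau I\qquad\text{for }t\in\{0,\dots,R-1\}.
\end{equation}
So $F$ is positive definite at these integers, and $\det F$ is a nonzero trigonometric polynomial of period $R$ and degree at most $rK$. By (F2), there is an $s\in\mathcal S$ such that $\det F$ has no zero in $(s+1,s+2)$. By continuity of the eigenvalues, $F(s+3/2)\succ0$.

\emph{Step 3: interpolation.} For this $s$, let $q(t)=\tr(P_sF(t))$, so that $q(s+3/2)\ge0$. Conditions (c) and (d) hold for $s$, because its slice meets $Z$. By \eqref{eq:sandwich} and (a)--(d),
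\[
q(s)\ge2h_Z(s)\ge\frac1{4R},\qquad
\max\{q(s+1),q(s+2)\}\le\frac{20\kappa}d+60\tau\kappa R^2\le61\tau\kappa R^2 .
\]
Moreover, $|\tr(P_s\widehat H(a))|\le\E_z\tr(P_sQ_z)=\tr P_s\le20\kappa R^2$ for every $a$. Since $R\ge10^5K^4\kappa$,
\[
\sup|q'''|\le20\kappa R^2\cdot\frac{2K}R\Big(\frac{2\pi K}R\Big)^3\le\frac{10^4\kappa K^4}{R^2}\le\frac1{10R}.
\]
Now (F3) gives
\[
0\le-\frac1{32R}+69\,\tau\kappa R^2+\frac1{160R}.
\]
Hence $\tau\kappa R^3=\Omega(1)$, that is, $r\kappa R^3=\Omega(\sqrt d)$. The theorem follows from $R=O(m^8(r+\kappa))$.
\end{proof}

\section{Dimensionality reduction for arbitrary families}\label{sec:red}

We first extract isolating vectors from an arbitrary reduction. We then use isolating vectors to build an accurate reduction, and finally we prove the equivalence with PSD factorizations.

\subsection{Results in expectation}

Let $(A,\rho)$ be a $D$-approximate reduction of dimension $k$ for $W$, and let $V$ be the row space of $A$. For $u\in\R^d$ with positive entries, define the random quadratic form
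\[
\Gamma_u(x)=\max\Big\{\ip{v}{x}^2:\ v\in V,\ \sum_ju_jv_j^2\le1\Big\}.
\]
If $(f_l)$ is a basis of $V$ that is orthonormal for the inner product $\sum_ju_jv_jv_j'$, then $\Gamma_u(x)=\sum_l\ip{f_l}{x}^2$. The next lemma is the only place where we use the estimator $\rho$.

\begin{lemma}\label{lem:noise}
Let $w\in W$, and let $u$ be a fixed positive vector with $\ip{u}{w^2}=1$. For every $x\in\R^d$,
\[
\Pr\Big[\Gamma_u(x)\ge\frac{\norm{x}_w^2}{100D}\Big]\ge\frac12 .
\]
\end{lemma}
\begin{proof}
The claim is trivial if $\norm{x}_w=0$. Otherwise, scale $x$ so that $\norm{x}_w=10\sqrt D$. Let $g\sim N(0,\diag(u))$ be independent of the reduction. Since $\E\norm{g}_w^2=1$, with probability at least $0.95$ we have $\norm{g}_w^2\le20$, and then $\norm{g+x}_w\ge10\sqrt D-\sqrt{20}>\sqrt{20D}$. By \eqref{eq:model},
\[
\Pr[\rho(Ag,w)\le20D]\ge0.85,\qquad\Pr[\rho(A(g+x),w)\le20D]\le0.15 .
\]
Condition on the random choices of the reduction. The total variation distance between the laws of $Ag$ and $A(g+x)$ then has expectation at least $0.7$.

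The vector $Ay$ is a linear function of $(\ip{f_l}{y})_l$. The latter is a standard Gaussian vector for $y=g$, and for $y=g+x$ it is shifted by a vector of squared length $\Gamma_u(x)$. By (F1), the probability $p=\Pr[\Gamma_u(x)\ge1]$ satisfies $0.7\le p+0.4(1-p)$. Hence $p\ge1/2$.
\end{proof}

For each $u$, the lemma provides a vector of $V$ whose coordinates are small on average with respect to $u$. Duality gives a single random vector that is small in every coordinate.

\begin{lemma}\label{lem:dual}
The matrix $A$ is $(k,200D)$-isolating for $W$.
\end{lemma}
\begin{proof}
Fix $w$ and $i$. If $w_i=0$, take $v=0$. Otherwise, let $\mathcal H$ be the Hilbert space of square-integrable random vectors that lie in $V$ almost surely, and let
\[
\mathcal K=\big\{y\in\R^d:\ \text{some }v\in\mathcal H\text{ has }\E[v_i]=w_i\text{ and }\E[v_j^2]\le y_j\text{ for all }j\big\}.
\]
The set $\mathcal K\subseteq\R_+^d$ is convex, and it is preserved by increasing coordinates. It is also closed. Indeed, a bounded sequence in $\mathcal H$ has a weakly convergent subsequence, the map $v\mapsto\E[v_i]$ is weakly continuous, and each map $v\mapsto\E[v_j^2]$ is weakly lower semicontinuous.

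We claim that for every positive $u$ there is a $y\in\mathcal K$ with
\begin{equation}\label{eq:dual}
\ip{u}{y}\le200D\,\ip{u}{w^2}.
\end{equation}
Scale $u$ so that $\ip{u}{w^2}=1$. Let $\Gamma=\Gamma_u(e_i)$ and $v^*=\sum_l\ip{f_l}{e_i}f_l$. Then $v_i^*=\Gamma$ and $\sum_ju_j(v_j^*)^2=\Gamma$. The event $E=\{\Gamma\ge w_i^2/(100D)\}$ has probability at least $1/2$ by Lemma~\ref{lem:noise}. Put $v=w_iv^*/(\Gamma\Pr[E])$ on $E$, and $v=0$ elsewhere. Then $\E[v_i]=w_i$ and
\[
\sum_ju_j\E[v_j^2]=\E\Big[\frac{\one_E\,w_i^2}{\Gamma\Pr[E]^2}\Big]\le\frac{100D}{\Pr[E]}\le200D .
\]
This proves the claim, and it shows that $\mathcal K$ is nonempty.

Suppose that $200Dw^2\notin\mathcal K$. By strict separation, some $u\in\R^d$ has $200D\ip{u}{w^2}<\inf_{y\in\mathcal K}\ip{u}{y}$. Since the infimum is finite, $u$ is nonnegative. Adding a small positive number to each entry of $u$ does not decrease the infimum, so it preserves the strict inequality. This contradicts \eqref{eq:dual}. Hence $200Dw^2\in\mathcal K$, as required.
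\end{proof}

\subsection{Results in high probability}

We now go in the opposite direction. Isolating vectors give estimates of the individual entries of $w\odot x$, with an error measured in the norm $\norm{\cdot}_w$.

\begin{lemma}\label{lem:point}
Suppose that $W$ has a $(k,\sigma)$-isolating matrix. For every integer $b\ge1$ and every $\beta\in(0,1)$, there is a random linear map with $O(k\sigma b\log(d/\beta))$ rows and the following property. For any $x\in\R^d$ and $w\in W$, let $y=w\odot x$. From $w$ and the image of $x$ one can compute a vector $\hat y$ such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:point}
\sum_i(\hat y_i^2-y_i^2)^2\le11\norm{y}_2^4/b .
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the isolating matrix, and let $\xi\in\{\pm1\}^d$ be uniform and independent of it. If $v$ is the vector of Definition~\ref{def:iso} for $(w,i)$, then $Y=\xi_i\ip{v}{\xi\odot x}$ is a linear function of $A(\xi\odot x)$. It satisfies
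\[
\E[Y]=w_ix_i=y_i,\qquad\E[Y^2]=\sum_jx_j^2\,\E[v_j^2]\le\sigma\norm{y}_2^2 .
\]
Let $\eta=\norm{y}_2/\sqrt b$. By Chebyshev's inequality, the mean of $\lceil4\sigma b\rceil$ independent copies of $Y$ is within $\eta$ of $y_i$ with probability at least $3/4$. Let $\tilde y_i$ be the median of an odd number $O(\log(d/\beta))$ of such means. The same copies of $A\diag(\xi)$ serve for all $w$ and $i$. By Hoeffding's inequality and a union bound, $\norm{\tilde y-y}_\infty\le\eta$ with probability at least $1-\beta$. Assume that this holds.

Obtain $\hat y$ from $\tilde y$ by keeping the $\min\{b,d\}$ entries of largest magnitude, with ties broken by index, and setting the others to zero. A kept entry contributes at most $\eta^2(2|y_i|+\eta)^2\le8\eta^2y_i^2+2\eta^4$ to the sum in \eqref{eq:point}. If $i$ is not kept, then among $i$ and the $b$ kept indices there is a $j$ with $|y_j|\le\eta$. Hence $|y_i|\le|\tilde y_j|+\eta\le3\eta$, and $i$ contributes at most $9\eta^2y_i^2$. The total is at most $9\eta^2\norm{y}_2^2+2b\eta^4=11\norm{y}_2^4/b$.
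\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:dual}. For part (ii), take a $(k,\sigma)$-isolating matrix with $k\sigma\le2\mu(W)$, and set
\[
L=\lceil\log_2(40d)\rceil,\qquad b=\lceil10^6L/\epsilon^2\rceil,\qquad\beta=1/(40L).
\]
Let $S_0=[d]$, and let $S_{\ell+1}$ keep each element of $S_\ell$ independently with probability $1/2$. For each $\ell<L$, apply an independent copy of the map of Lemma~\ref{lem:point} to $\one_{S_\ell}\odot x$. This is a linear map with $O(k\sigma\epsilon^{-2}\log^3d)$ rows.

Given $w$, let $y=w\odot x$, and let $\hat y_\ell$ be the vector computed at level $\ell$. For $i\in S_\ell$, put $\zeta_{\ell,i}=-1$ if $i\in S_{\ell+1}$ and $\zeta_{\ell,i}=1$ otherwise. The estimator is
\begin{equation}\label{eq:est}
\rho_0=\sum_{\ell<L}2^\ell\sum_{i\in S_\ell}\zeta_{\ell,i}\,\hat y_{\ell,i}^2 .
\end{equation}

Let $X_\ell=2^\ell\sum_{i\in S_\ell}y_i^2$. This is a nonnegative martingale with $X_0=\norm{x}_w^2$, and $X_\ell-X_{\ell+1}=2^\ell\sum_{i\in S_\ell}\zeta_{\ell,i}y_i^2$. Therefore
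\[
\rho_0-X_0+X_L=\sum_{\ell<L}\Delta_\ell,\qquad\text{where}\quad
\Delta_\ell=2^\ell\sum_{i\in S_\ell}\zeta_{\ell,i}(\hat y_{\ell,i}^2-y_i^2).
\]
Let $E_\ell$ be the event that $X_\ell\le40X_0$ and that \eqref{eq:point} holds at level $\ell$. Condition on $S_0,\dots,S_\ell$ and on the random choices of Lemma~\ref{lem:point} at all levels. This determines $E_\ell$ and $\hat y_\ell$, while the signs $\zeta_{\ell,i}$ remain independent and uniform. So the variables $\one_{E_\ell}\Delta_\ell$ are martingale differences, each with variance at most $11(40X_0)^2/b$. By Chebyshev's inequality,
\[
\Pr\Big[\Big|\sum_{\ell<L}\one_{E_\ell}\Delta_\ell\Big|>\epsilon X_0\Big]\le\frac{17600L}{b\epsilon^2}\le\frac1{40}.
\]
Three further events have probability at most $1/40$ each. The first is that some $X_\ell$ exceeds $40X_0$, by Doob's maximal inequality. The second is that \eqref{eq:point} fails at some level, and the third is that $S_L\ne\emptyset$. Outside these four events, $|\rho_0-X_0|\le\epsilon X_0$.

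Thus $\rho_0$ succeeds with probability at least $0.9$, and the median of $O(\log(1/\delta))$ independent copies succeeds with probability at least $1-\delta$. For the last assertion of the theorem, take $\epsilon=1/3$ and multiply $\rho_0$ by $3/2$.
\end{proof}

\subsection{Euclidean embeddings and PSD rank}

\begin{lemma}\label{lem:psdiso}
If $W$ has an $(r,\kappa)$-factorization, then it has an $(r,7\kappa)$-isolating matrix. Hence $\mu(W)\le7\psi(W)$.
\end{lemma}
\begin{proof}
Given the factorization, let $A$ have independent columns $a_j\sim N(0,Q_j)$. Fix $w$ and $i$ with $w_i>0$, and let
\[
v_j=a_i^\top P_wa_j\big/\sqrt{a_i^\top P_wa_i},
\]
with $v=0$ if the denominator vanishes. Then $v$ lies in the row space of $A$. By the Cauchy--Schwarz inequality, $v_j^2\le a_j^\top P_wa_j$, so $\E[v_j^2]\le\E\tr(P_wQ_j)\le\kappa w_j^2$.

Conditionally on the factorization, $v_i^2$ is distributed as $\tr(P_wQ_i)\sum_l\lambda_lg_l^2$, where $\lambda$ is a probability vector and the $g_l$ are standard Gaussians. Since $(\sum_l\lambda_lg_l^2)^{1/2}\ge\sum_l\lambda_l|g_l|$, we get
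\[
\E[v_i]\ge\sqrt{2/\pi}\;\E\sqrt{\tr(P_wQ_i)}\ge w_i/\sqrt{2\pi}.
\]
Multiplying $v$ by $w_i/\E[v_i]\le\sqrt{2\pi}<\sqrt7$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
Fix a nonzero $w\in W$, with support $S$. (For $w=0$, take $B_w=0$.) Let $V_S$ be the set of vectors in the row space $V$ that vanish outside $S$. Let $\mathcal P$ be the set of probability vectors $p$ on $S$ with all $p_j\ge1/(2|S|)$. For $p\in\mathcal P$, define
\[
\Phi_p(x)=\max\Big\{\ip{v}{x}^2:\ v\in V_S,\ \sum_{j\in S}p_jv_j^2/w_j^2\le1\Big\}=\sum_l\ip{f_l}{x}^2,
\]
where $(f_l)$ is now a basis of $V_S$ that is orthonormal for $\sum_{j\in S}p_jv_jv_j'/w_j^2$.

\emph{Choice of $p$.} Let $\lambda_j(p)=p_j\,\E[\Phi_p(e_j)]/w_j^2$ for $j\in S$. By orthonormality, $\sum_j\lambda_j(p)=\E\dim V_S\le k$. If $p'\le(1+\eta)p$ entrywise, then $\Phi_p\le(1+\eta)\Phi_{p'}$, so each $\lambda_j$ is continuous on $\mathcal P$. Therefore
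\[
p\ \longmapsto\ \Big(\frac{\lambda_j(p)+k/|S|}{\sum_{l\in S}\lambda_l(p)+k}\Big)_{j\in S}
\]
is a continuous map of the compact convex set $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point $p$, and this point satisfies $\lambda_j(p)\le2kp_j$. Since $\Phi_p(e_j)=0$ for $j\notin S$, we obtain
\begin{equation}\label{eq:upper}
\E[\Phi_p(e_j)]\le2k\,w_j^2\qquad\text{for all }j\in[d].
\end{equation}

\emph{Lower bound.} Let $u^{(n)}_j=p_j/w_j^2$ for $j\in S$ and $u_j^{(n)}=n$ otherwise, so that $\ip{u^{(n)}}{w^2}=1$. As $n\to\infty$, the compact sets $\{v\in V:\sum_ju_j^{(n)}v_j^2\le1\}$ decrease to the set in the definition of $\Phi_p$. Hence $\Gamma_{u^{(n)}}(x)$ decreases to $\Phi_p(x)$. By Lemma~\ref{lem:noise} and continuity of probability along decreasing events,
\begin{equation}\label{eq:lower}
\Pr\big[100D\,\Phi_p(x)\ge\norm{x}_w^2\big]\ge\tfrac12\qquad\text{for all }x\in\R^d.
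\end{equation}

\emph{The embedding.} The vectors $f_l$ lie in the row space of $A$, and there are at most $k$ of them. So there is a $k\times k$ matrix $B_w$ with $\norm{B_wAx}_2^2=100D\,\Phi_p(x)$ for all $x$. Write $A'=A\diag(\xi)$. Applying \eqref{eq:lower} to $\xi\odot x$, for each fixed $\xi$, gives the first half of \eqref{eq:embed}. The second half follows from \eqref{eq:upper} and the identity $\E_\xi\Phi_p(\xi\odot x)=\sum_jx_j^2\Phi_p(e_j)$.

Taking $x=e_j$ in \eqref{eq:embed} shows that $P_w=B_w^\top B_w$ and $Q_j=(Ae_j)(Ae_j)^\top$ form a $(k,200kD)$-factorization. For $D=2$ this gives $\psi(W)\le400\,k(W)^2$, the left inequality in \eqref{eq:equiv}. The right inequality follows from Lemma~\ref{lem:psdiso} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The classical change of density would choose a different $p$ for each realization of $A$. That choice cannot be used in Lemma~\ref{lem:noise}, because the noise must be independent of the sketch. Our $p$ depends only on the distribution of $A$. This is why the upper bound in Definition~\ref{def:psd} is stated in expectation.
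\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Every squared weight vector in \eqref{eq:hard} is a polynomial of degree at most two in $z$. So $\norm{x}_w^2$ is a known linear combination of the $1+m(m+1)/2$ numbers $\sum_zx_z^2\prod_{a\in J}z_a$ with $|J|\le2$. For the lower bound, Theorem~\ref{thm:psd} gives a $(k,200kD)$-factorization, to which we apply Theorem~\ref{thm:rank}.
\end{proof}

\subsection{Discussion of results}\label{sec:disc}

Combining the two parts of Theorem~\ref{thm:main} turns any coarse reduction into an accurate one. By linearity and a union bound, the accurate reduction preserves all distances among $n$ points, under any $\mathrm{poly}(n)$ weight vectors chosen independently of the map, with $\log(1/\delta)=O(\log n)$. The guarantee also extends to subspaces.

\begin{corollary}\label{cor:subspace}
Suppose that $W$ has a $D$-approximate reduction of dimension $k$. For all $n\in[d]$ and $\epsilon,\delta\in(0,1/2)$, there is a reduction of dimension
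\[
O\big(kD\,\epsilon^{-2}\log^3d\,(n\log d+\log(1/\delta))\big)
\]
with the following property. For every $w\in W$ and every subspace $U\subseteq\R^d$ of dimension at most $n$, with probability at least $1-\delta$, all $x\in U$ satisfy $|\rho(Ax,w)-\norm{x}_w^2|\le\epsilon\norm{x}_w^2$.
\end{corollary}

Take $U$ to be the span of a response vector $y$ and of the columns of a design matrix $X$. Then $AX$ and $Ay$ determine the whole objective $\alpha\mapsto\norm{X\alpha-y}_w^2$ within a factor $1\pm\epsilon$, for row weights that are revealed afterwards. We make no claim about the time needed to minimize the estimate.

The isolation rank is often easy to bound.

\begin{proposition}\label{prop:examples}
The following statements hold.
\begin{enumerate}
\item[(a)] If every $w\in W$ is the entrywise absolute value of a vector in a fixed $r$-dimensional subspace, then $\mu(W)\le r$.
\item[(b)] If every $w^2$ is a nonnegative combination of $r$ fixed nonnegative vectors, then $\mu(W)\le7r$.
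\item[(c)] If $\max_jw_j^2\le\lambda\min_jw_j^2$ for every $w\in W$, then $\mu(W)\le\lambda$.
\item[(d)] If $W=\{(\dist(q,j))_{j\in[d]}:q\in[d]\}$ for a metric on $[d]$, then $\mu(W)=O(\log^2d)$.
\item[(e)] The family $\{w\odot w':w\in W,\ w'\in W'\}$ has isolation rank at most $\mu(W)\mu(W')$.
\item[(f)] If for each $i\le s$ some $w\in W$ has $w_1=\dots=w_{i-1}=0<w_i$, then $\mu(W)\ge s$.
\end{enumerate}
\end{proposition}

Items (a)--(c) and (f) are elementary or reflect known sketching arguments (compare \cite{AKO,BKY}). We list them to show that one parameter covers them all. Items (a) and (b) also delimit Theorem~\ref{thm:sep}. A small linear model for the weights allows dimensionality reduction, and so does a small nonnegative model for their squares. A small linear model for their squares does not suffice.

We end with the tightness of \eqref{eq:equiv}. For $W=\{e_1,\dots,e_s\}$ we have $\psi(W)\le s\le\mu(W)$, so the right inequality is tight up to logarithmic factors. The next proposition shows the same for the left one. It also explains why two parameters are needed: $\psi$ determines the dimension up to a square, and $\mu$ determines it up to logarithms.

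\begin{proposition}\label{prop:tight}
Let $s$ be an integer with $2\le s\le d^{1/4}$. Let $W$ consist of the vectors that have at most $s$ zero entries and all other entries in $[1,\sqrt s]$. Then $s\le\mu(W)\le4s$ and $\psi(W)=\Omega(s^2)$.
\end{proposition}

\section{Discussion and Conclusions}

We have determined, up to logarithmic factors, the dimension needed by every family of dynamic weights. Up to polynomial factors, the only obstruction is the approximate PSD rank of the squared weights, and this can be exponentially larger than their ordinary rank.

Several questions remain. We have not optimized the factor $\log^3d$ or the exponent $1/10$. We do not know whether the random factorization in Definition~\ref{def:psd} can be replaced by a deterministic one with only a polynomial loss. Our estimator is explicit once the isolating vectors are given, but Lemma~\ref{lem:dual} and Theorem~\ref{thm:psd} are existence results, and we give no algorithm for approximating $\mu(W)$. Finally, our lower bounds concern real linear maps, which is the model of \cite{MPS}. It would be interesting to know whether they extend to arbitrary sketches for weighted distances, as the equivalence of \cite{AKR} does for a single norm.

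\begin{thebibliography}{99}\small

\bibitem{AKO} A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.

\bibitem{AKR} A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In \emph{STOC}, 2015.

\bibitem{ANPW} A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu. Tight lower bound for linear sketches of moments. In \emph{ICALP}, 2013.

\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. In \emph{FOCS}, 2006.

\bibitem{Bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.

\bibitem{BBCKY} J. B{\l}asiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang. Streaming symmetric norms via measure concentration. In \emph{STOC}, 2017.

\bibitem{Bourgain} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.}, 52, 1985.

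\bibitem{BKY} V. Braverman, R. Krauthgamer, and L. F. Yang. Universal streaming of subset norms. arXiv:1812.00241.

\bibitem{BO} V. Braverman and R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. In \emph{APPROX/RANDOM}, 2013.

\bibitem{BDP} J. Bri\"et, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.}, 153, 2015.

\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{BI} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.} arXiv:2612.35578, 2026.

\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Linear vs.\ semidefinite extended formulations: exponential separation and strong lower bounds. In \emph{STOC}, 2012.

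\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38, 2013.

\bibitem{Grigoriev} D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity}, 10, 2001.

\bibitem{IW} P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In \emph{STOC}, 2005.

\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

\bibitem{KMM} P. Kaski, H. Mannila, and A. Matakos. A multilinear Johnson--Lindenstrauss transform. In \emph{SOSA}, 2025.

\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.

\bibitem{KL} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

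\bibitem{LRS} J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.

\bibitem{Lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.

\bibitem{MPS} S. Moretti, P. Pellizzoni, and F. Silvestri. Dimensionality reduction on complex vector spaces for Euclidean distance with dynamic weights. In \emph{ICML}, 2025. arXiv:2212.06605.

\bibitem{OpenAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

\bibitem{PSW} A. Padaki, K. Singal, and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.

\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316, 1993.

\bibitem{PW} E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In \emph{FOCS}, 2011.

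\bibitem{Scheiderer} C. Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\end{thebibliography}

\appendix
\section{Missing proofs}

\subsection{Corollary~\ref{cor:subspace}}

We use two classical results. First, $M\ge2$ polynomials of degree at most two in $n$ real variables take at most $M^{O(n)}$ sign patterns in $\{-,0,+\}^M$ \cite{Warren,PR}. Second, suppose that a class of events induces at most $\Pi$ patterns on any $2T$ outcomes, and draw $T\ge2/t^2$ independent outcomes. Then, except with probability $4\Pi e^{-Tt^2/8}$, every event in the class has empirical frequency within $t$ of its probability \cite{VC}.

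\begin{proof}
By Theorem~\ref{thm:main}(i), $\mu(W)\le200kD$. Take an odd number $T$ of independent copies of the estimator $\rho_0$ in \eqref{eq:est}, and return their median. We may assume that one copy has at most $d$ rows, since otherwise the identity map proves the corollary.

Fix $w$ and $U$. Say that a copy \emph{fails at $x$} if $|\rho_0-\norm{x}_w^2|>\epsilon\norm{x}_w^2$. For each $x$ this has probability at most $0.1$. For a fixed outcome of one copy, the means computed in Lemma~\ref{lem:point}, over all levels and indices, are at most $d^2$ linear forms in $x$. Once we fix the signs of $f+f'$ and $f-f'$ for all pairs $f,f'$ of these forms, each median is a fixed form and each set of kept indices is fixed. On such a region $\rho_0$ is a quadratic form, so failure is decided by the signs of two quadratic forms.

For any $2T$ outcomes, the subspace $U$ is therefore divided into $(Td)^{O(n)}$ regions, each with $(2T)^{O(n)}$ failure patterns. So we may take $\Pi=(Td)^{O(n)}$ and $t=1/4$. For $T$ a large enough multiple of $n\log d+\log(1/\delta)$, with probability at least $1-\delta$ fewer than half of the copies fail at each $x\in U$. The median is then accurate on all of $U$.
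\end{proof}

\subsection{Proposition~\ref{prop:examples}}

\begin{proof}
(a) Let the rows of $A$ span the subspace. Given $w$ and $i$, take a vector $v$ in the subspace with $|v|=w$, and change its sign if $v_i<0$.

(b) The hypothesis gives an $(r,1)$-factorization by diagonal matrices. Apply Lemma~\ref{lem:psdiso}.

(c) Let $A$ be the all-ones row, and take $v=w_i\one$.

(d) By Bourgain's theorem \cite{Bourgain}, there is a map $f$ into Euclidean space with
\[
\dist(q,j)\le\norm{f(q)-f(j)}_2\le O(\log d)\dist(q,j).
\]
Let $g$ be a standard Gaussian vector, and let $A$ have the two rows $\one$ and $(\ip{g}{f(j)})_j$. Given $q\ne i$, let $v_j=\pm\ip{g}{f(j)-f(q)}$, with one common sign chosen so that $v_i\ge0$. Then $\E[v_i]\ge\sqrt{2/\pi}\dist(q,i)$ and $\E[v_j^2]\le O(\log^2d)\dist(q,j)^2$. Rescale $v$ so that $\E[v_i]=\dist(q,i)$. For $q=i$, take $v=0$.

(e) Take independent $(k,\sigma)$- and $(k',\sigma')$-isolating matrices for $W$ and $W'$, and form the $kk'$ entrywise products of their rows. If $v$ and $v'$ serve $(w,i)$ and $(w',i)$, then $v\odot v'$ lies in the new row space. By independence, it serves $(w\odot w',i)$ with parameter $\sigma\sigma'$.

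(f) Let $A$ be $(k,\sigma)$-isolating. For $i\le s$, let $v^{(i)}$ be the vector that serves the given $w$ and the index $i$. Its first $i-1$ entries vanish almost surely. By the Cauchy--Schwarz inequality, its $i$-th entry is nonzero with probability at least $1/\sigma$. The vectors with $v^{(i)}_i\ne0$ are linearly independent, so $k\ge s/\sigma$.
\end{proof}

\subsection{Proposition~\ref{prop:tight}}

\begin{proof}
The bound $\mu(W)\ge s$ follows from Proposition~\ref{prop:examples}(f). For the upper bound, let $A$ be the single row $\one_S$, where $S$ contains each index independently with probability $p=1/(2s)$. Let $Z$ be the zero set of $w$, and let $i\notin Z$. The event $E=\{i\in S,\ S\cap Z=\emptyset\}$ has probability at least $p/2$. Put $v=w_i\one_E\one_S/\Pr[E]$. Then $v$ vanishes on $Z$, and $\E[v_i]=w_i$ and $\E[v_i^2]\le4sw_i^2$. For every other $j$ we have $\E[v_j^2]\le2w_i^2\le2sw_j^2$. So $A$ is $(1,4s)$-isolating.

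Now take any normalized $(r,\kappa)$-factorization. We first show that $r\ge s/2$. For $i\le s$, let $w$ be zero on the first $i-1$ coordinates and one elsewhere. Almost surely $P_wQ_j=0$ for all $j<i$, and with probability at least $1/2$ we have $P_wQ_i\ne0$. In that case the range of $Q_i$ is not contained in the sum of the ranges of $Q_1,\dots,Q_{i-1}$. This can happen for at most $r$ indices $i$, so $r\ge s/2$.

Next, let $\xi\in\{\pm1\}^d$ be uniform and independent of the factorization. Put $w_j^2=s$ if $\xi_j=1$ and $w_j^2=1$ otherwise, and let $Y=\frac1d\sum_j\xi_j\bar Q_j$. The fraction of indices with $\xi_j=1$ and $\tr(P_wQ_j)\ge s$ has mean at least $1/4$. So it is at least $1/8$ with probability at least $1/8$. By Markov's inequality and the bound $\E\norm{Y}_F^2\le400r^2/d$, each of the following fails with probability at most $1/30$:
\[
\frac1d\sum_{j:\,\xi_j=-1}\tr(P_wQ_j)\le30\kappa,\qquad\tr P_w\le30\kappa s,\qquad\norm{Y}_F\le\frac{600r}{\sqrt d}.
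\]
Hence some outcome satisfies all four conditions. Since at most $d/20$ indices have $\bar Q_j\ne Q_j$, this outcome gives
\[
\Big(\frac18-\frac1{20}\Big)s-30\kappa\le\tr(P_wY)\le\tr(P_w)\norm{Y}_F\le\frac{18000\,r\kappa s}{\sqrt d}.
\]
So either $\kappa=\Omega(s)$ or $r\kappa=\Omega(\sqrt d)$. Since $r\ge s/2$ and $\sqrt d\ge s^2$, in both cases $r\kappa=\Omega(s^2)$.
\end{proof}

\end{document}
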